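\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\operatorname{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\onemax}{\textsc{OneMax}}
\newcommand{\binval}{\textsc{BinVal}}

\title{Limits of Universal Potentials for the\\ (1+1) EA on Linear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical drift proofs for the (1+1)~Evolutionary Algorithm use a single potential for all linear functions with weights $0<w_1\le\dots\le w_n$. We ask which runtime bounds such a universal potential can prove at mutation rate $c/n$, where $c$ is constant.

For potentials that are non-decreasing functions of a positively weighted sum of the bits, we find a sharp threshold $c^*\approx1.94$. For $c<c^*$, the best provable bound is $(1+o(1))\frac{e^c}{c\lambda(c)}n\ln n$, where $\lambda(c)$ solves an explicit equation. It is attained by multiplicative drift analysis, and for $c=1$ its leading constant is about $1.267e$. For $c>c^*$, these potentials prove nothing better than $e^{\Omega(n)}$.

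For arbitrary universal potentials, we show that the best leading constant for $c=1$ lies between $1.087e$ and $1.213e$. They are thus strictly stronger, but cannot reach the true constant~$e$. For $c\ge2.7$, they too prove only exponential bounds. The reason is that the algorithm then needs exponential expected time if a fair coin decides in each iteration whether it selects by \onemax{} or by \binval.
\end{abstract}

\section{Introduction}

Much of drift analysis was developed to understand how the (1+1)~Evolutionary Algorithm ((1+1)~EA) minimizes a linear function $f(x)=\sum_{i=1}^n w_ix_i$ on $\{0,1\}^n$. In each iteration, this algorithm flips every bit of its search point independently with probability $p=c/n$, and it keeps the result unless $f$ has increased. By symmetry, it suffices to study the class $\cL$ of linear functions with
\[
0<w_1\le\dots\le w_n .
\]
Its best-known members are \onemax{} ($w_i=1$) and \binval{} ($w_i=2^{i-1}$).

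For $c=1$, Droste, Jansen, and Wegener~\cite{DJW02} proved an expected optimization time of $O(n\log n)$, and He and Yao~\cite{HY04} approached the problem by drift analysis. Doerr, Johannsen, and Winzen~\cite{MDA} then introduced multiplicative drift analysis. They showed that the potential $\sum_i(1+i/n)x_i$ loses an expected fraction of at least $1/(4en)$ of its value, at every search point and for every $f\in\cL$. This gives the leading constant $4e$. Using J\"agersk\"upper's results on the distribution of the search point~\cite{Jag08}, they lowered the constant to about $1.39e$, and they asked whether it can be replaced by~$e$.

Witt~\cite{Wit13} showed that it can. For every constant $c>0$ and every $f\in\cL$, the expected optimization time is $(1+o(1))\frac{e^c}{c}n\ln n$. Like Doerr and Goldberg~\cite{DG13}, however, he builds a separate potential for each objective function. This leaves open how far the original method reaches.

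\subsection{Universal Potentials}

Let $x'$ be the result of one iteration on $f$ started in $x$. For a function $h$ on $\{0,1\}^n$, write $\Delta_fh(x):=\E[h(x)-h(x')]$. We call $h\ge0$ a \emph{universal potential} if $h(0)=0$ and
\[
\Delta_fh(x)\ge1\qquad\text{for all $f\in\cL$ and all $x\ne0$.}
\]
The \emph{bound} of $h$ is its mean over $\{0,1\}^n$. By the additive drift theorem, this number bounds the expected optimization time from a uniformly random start for all $f\in\cL$.

We call $h$ \emph{rescaled linear} if $h=\varphi\circ a$, where $a$ is linear with positive weights and $\varphi$ is non-decreasing. The potentials in~\cite{DJW02,HY04,MDA} have this form.

The work closest to ours is a second paper of Doerr, Johannsen, and Winzen~\cite{NonEx}. They prove that for $c>2.2$ and large $n$, no linear potential with positive monotone weights has non-negative drift for all $f\in\cL$ and all $x$. They prove the same for the logarithm of one plus such a potential when $n=100$ and $c\ge4$, and for the distribution-based drift of such a potential when $c\ge7$. Their results give neither the exact threshold nor the best constant below it, and they do not cover general potentials.

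\subsection{Our Results}

We first find the best linear potential (Theorem~\ref{thm:linear}). Up to a threshold $c^*\approx1.94$, the optimal rate of universal multiplicative drift is $(\lambda(c)+O(1/n))ce^{-c}/n$, with $\lambda(c)$ defined by~\eqref{eq:lambda}. For $c=1$, the rate $1/(4en)$ of~\cite{MDA} can thus be raised to about $0.789/(en)$, and no further. Beyond $c^*$, every linear potential has negative drift somewhere.

We then show that rescaling gains nothing (Theorem~\ref{thm:rescaled}). For $c<c^*$, no rescaled linear universal potential has a better leading constant. For $c>c^*$, each of them has an exponential bound.

To treat all potentials at once, we let the algorithm select by \onemax{} or by \binval{} at random. For every $c$, a suitable mixture is slower by a constant factor than each of the two functions. For $c\ge2.7$, the even mixture needs exponential expected time (Theorem~\ref{thm:mix}). This limits every universal potential, and also the distribution-based method (Corollary~\ref{cor:distribution}). Exponential times on changing linear functions were found earlier by Lengler and Schaller~\cite{LS18} and, for two functions, by Janett and Lengler~\cite{JL22}. In their examples the order of the weights changes, whereas here it is fixed.

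Finally, we prove that for $c=1$ some universal potential beats all rescaled linear ones (Theorem~\ref{thm:nonlinear}). The resulting picture is as follows.

\begin{center}
\begin{tabular}{lll}
potential & best constant for $c=1$ & exponential for\\ \hline
universal, rescaled linear & $e/\lambda(1)\approx1.267e$ & all $c>c^*$\\
universal, arbitrary & between $1.087e$ and $1.213e$ & all $c\ge2.7$\\
depending on $f$ \cite{Wit13} & $e$ & no constant $c$
\end{tabular}
\end{center}

It matters that $\cL$ allows equal weights, as it does in all the works above. For $c=1$, one of Witt's potentials gives the constant $e$ simultaneously for all functions with strictly increasing weights.

\section{The Drift of a Linear Potential}

Throughout, $c>0$ is constant and $n$ is large. All error terms are uniform in the objective function and the search point. We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$-th unit vector, and $|x|$ for the number of one-bits of $x$. We identify a linear function $g$ with its weight vector and put $g(B)=\sum_{i\in B}g_i$ for $B\subseteq[n]$. Let
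\[
r:=\frac{p}{1-p},\qquad \kappa:=p(1-p)^{n-1}=(1+O(1/n))\frac{ce^{-c}}{n}.
\]

We use two drift theorems for a non-negative process $(X_t)$ and a stopping time $T$. In both, the expected decrease is conditioned on the past.
\begin{itemize}
\item \emph{Additive drift}~\cite{HY04}. If the expected decrease is at least $1$ for $t<T$, then $\E[T]\le\E[X_0]$.
\item \emph{Multiplicative drift}~\cite{MDA}. If for $t<T$ we have $0<s_{\min}\le X_t\le s_{\max}$ and the expected decrease is at least $\delta X_t$, where $\delta>0$, then $\E[T]\le(1+\ln(s_{\max}/s_{\min}))/\delta$.
\end{itemize}
The proof of the second theorem in~\cite{MDA} also shows the following. Let $g$ be linear with smallest weight $g_{\min}>0$, and let $\Delta_fg\ge\delta g$ for all $f\in\cL$. Then
\begin{equation}\label{eq:log}
h(0):=0,\qquad h(x):=\frac{1+\ln(g(x)/g_{\min})}{\delta}\quad(x\ne0)
\end{equation}
is a rescaled linear universal potential.

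Fix $f\in\cL$ and a linear function $g$. For $Y\subseteq[n]$ and real numbers $\tau,\alpha$, put
\[
S(Y,\tau,\alpha):=\sum_{B\subseteq Y,\;w(B)\le\tau}r^{|B|}\big(\alpha-g(B)\big).
\]
Let $I$ and $Z$ be the sets of one-bits and zero-bits of $x$. A mutation flips exactly $A\subseteq I$ and $B\subseteq Z$ with probability $(1-p)^nr^{|A|+|B|}$. It is accepted if and only if $w(B)\le w(A)$. Hence
\begin{equation}\label{eq:drift}
\Delta_fg(x)=\kappa\sum_{\emptyset\ne A\subseteq I}r^{|A|-1}\,S\big(Z,w(A),g(A)\big).
\end{equation}
Since $r/(1+r)=p$, we also have
\begin{equation}\label{eq:full}
\sum_{B\subseteq Y}r^{|B|}\big(\alpha-g(B)\big)=(1+r)^{|Y|}\big(\alpha-pg(Y)\big),
\end{equation}
where $(1+r)^{|Y|}=e^{p|Y|}+O(1/n)$.

A \emph{profile} is a smooth positive function $\gamma$ on $[0,c]$ that does not depend on~$n$. It defines the weights $g_i=\gamma(pi)$ and the functions
\begin{gather*}
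\Gamma(s):=\int_0^s\gamma(v)\,dv,\qquad L(s):=e^s\big(\gamma(s)-\Gamma(s)\big),\\
U(s):=\int_s^c\big(\gamma(v)-\gamma(s)\big)\,dv .
\end{gather*}
When a one-bit is removed, $L$ will account for the flips at lower positions and $U$ for those at higher positions. Let $f_j\in\cL$ have weight $1$ at the positions below $j$ and weight $n$ at all others. Thus $f_1=n\cdot\onemax$.

\begin{lemma}\label{lem:unit}
Let $g$ be given by a profile, let $j\le i$, and put $s=pi$ and $\sigma=pj$. Up to additive errors $O(1/n)$, the value $\Delta_fg(e_i)/\kappa$ equals $L(s)$ for $f=\binval$, and it equals
\[
e^\sigma\big(\gamma(s)-\Gamma(\sigma)\big)+\int_\sigma^c\big(\gamma(s)-\gamma(v)\big)\,dv
\]
for $f=f_j$. In particular, up to the same error, it equals $L(s)-U(s)$ for $f_i$ and $(1+c)\gamma(s)-\Gamma(c)$ for \onemax.
\end{lemma}

\begin{proof}
For \binval, the accepted sets $B$ in~\eqref{eq:drift} are the subsets of $[i-1]$. For $f_j$, they are the subsets of $[j-1]$ and the singletons $\{k\}$ with $k\ge j$, $k\neq i$. Apply~\eqref{eq:full} and replace sums by integrals.
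\end{proof}

The next lemma is the standard observation that few one-bits hardly interact.

\begin{lemma}\label{lem:sparse}
Let $f\in\cL$, let $I$ be the set of one-bits of $x$, and let $\nu$ be the number of flipped bits. Then $x'=x$ unless a bit of $I$ flips. For every constant $C$,
\begin{equation}\label{eq:moment}
\E\big[e^{C\nu}\,\mathbf 1\{\text{a bit of $I$ flips}\}\big]=O(|x|/n).
\end{equation}
Moreover,
\begin{equation}\label{eq:sparse}
\Big\|\E[x'-x]-\sum_{i\in I}\E[e_i'-e_i]\Big\|_1=O(|x|^2/n^2).
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds because the weights are positive. Conditioned on one or two given bits flipping, $e^{C\nu}$ has bounded expectation. A union bound over $I$ gives~\eqref{eq:moment}.

For~\eqref{eq:sparse}, flip the same positions in $x$ and in all $e_i$ with $i\in I$. If at most one bit of $I$ flips, then $x'-x=\sum_{i\in I}(e_i'-e_i)$. Otherwise the two sides differ by at most $\nu+\nu^2$ in the $1$-norm. A union bound over the pairs in $I$ finishes the proof.
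\end{proof}

\section{The Optimal Point-wise Drift}

For $\lambda<1+c$, let $D(s):=e^s+c-s-\lambda$. This function is positive and increasing on $[0,c]$. We define $\lambda(c)$ as the solution of
\begin{equation}\label{eq:lambda}
F(c,\lambda):=(e^c-\lambda)\int_0^c\frac{ds}{(e^s+c-s-\lambda)^2}=1,
\end{equation}
and $c^*$ as the solution of $F(c,0)=1$. Lemma~\ref{lem:profile} shows that both are well defined. Numerical integration gives $\lambda(1)\approx0.789$ and $c^*\approx1.94$.

\begin{theorem}\label{thm:linear}
Let $c>0$ be constant.
\begin{itemize}
\item[(a)] For every linear function $a$ with positive weights, there is an $i\in[n]$ with
\[
\Delta_{f_i}a(e_i)\le\big(\lambda(c)+O(1/n)\big)\,\kappa\,a(e_i).
\]
The error term does not depend on $a$, and $\lambda(c)<0$ for $c>c^*$.
\item[(b)] If $c\le c^*$, there is a linear function $g$ with weights $\Theta(1)$ such that
\[
\Delta_fg(x)\ge\big(\lambda(c)-O(1/n)\big)\,\kappa\,g(x)\qquad\text{for all $f\in\cL$ and all $x$.}
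\]
\end{itemize}
\end{theorem}

Unit vectors were already used as test points in~\cite{NonEx}, with the objective functions \onemax{} and \binval. At $e_i$, the function $f_i$ is as harmful as both together. It lets the one-bit move to any higher position, and it also lets any set of lower bits replace it.

Lemma~\ref{lem:unit} therefore suggests solving the eigenvalue problem $L-U=\lambda\gamma$. For earlier uses of eigenvectors as potentials, see~\cite{Row18,JL22}. The main work is to show that no other objective function and no other search point is worse.

\subsection{The Optimal Profile}

\begin{lemma}\label{lem:profile}
Equation~\eqref{eq:lambda} has a unique solution $\lambda=\lambda(c)<1+c$. There is a $c^*\in(1,2)$ such that $\lambda(c)$ has the sign of $c^*-c$. With $J(s):=\int_0^sD(v)^{-2}dv$, the profile
\[
\gamma(s):=(e^s-1)J(s)+1/D(s)
\]
satisfies $\Gamma(c)=1$, $0\le\gamma'\le\gamma$, and $L-U=\lambda\gamma$. If $c\le c^*$, then also
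\begin{equation}\label{eq:facts}
U\le L,\qquad U\le\gamma(0),\qquad 3\gamma(0)>1 .
\end{equation}
\end{lemma}

\begin{proof}
We have $F=\int_0^c\frac{D(c)}{D(s)}\cdot\frac1{D(s)}\,ds$, and both factors increase with $\lambda$. Moreover, $F\to0$ as $\lambda\to-\infty$ and $F\to\infty$ as $\lambda\to1+c$. So $\lambda(c)$ exists, is unique, and has the sign of $1-F(c,0)$.

Take $\lambda=0$ for the moment, so that $D\ge1+c$. For $c\le1$ we get $F(c,0)\le ce^c/(1+c)^2\le e/4<1$. For $c\ge1$,
\[
\frac{d}{dc}F(c,0)=e^{-c}+e^c\int_0^c\big(D^{-2}-2D^{-3}\big)\,ds>0 .
\]
For $c=2$, the means of $D$ on $[0,1]$, $[1,1.5]$, and $[1.5,2]$ are below $3.22$, $4.28$, and $6.07$. Jensen's inequality on these intervals gives $F(2,0)>1.01$. This proves the claim on $c^*$.

Now let $\lambda=\lambda(c)$. Since $\gamma=(DJ)'$, we have $\Gamma=DJ$ and $\Gamma(c)=1$. Differentiation gives $\gamma'=e^sJ\ge0$ and $\gamma-\gamma'=(1-\Gamma)/D\ge0$. From $U=1-\Gamma-(c-s)\gamma$ and $D\gamma=(e^s-1)\Gamma+1$, we obtain
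\[
L-U=(e^s+c-s)\gamma-(e^s-1)\Gamma-1=\lambda\gamma .
\]
If $c\le c^*$, then $\lambda\ge0$, so $U\le L$. As $\gamma$ is non-decreasing, $U\le U(0)\le L(0)=\gamma(0)$. Finally, $\gamma(0)=1/(1+c-\lambda)>1/3$.
\end{proof}

\subsection{Sums over Accepted Mutations}

The following lemma removes the dependence on the objective function.

\begin{lemma}\label{lem:threshold}
Let $0<g_1\le\dots\le g_n$, $Y\subseteq[n]$, $\tau\ge0$, and $\alpha\ge0$. Put
\[
P_l:=\sum_{B\subseteq Y,\;|B|\le l}r^{|B|}\big(\alpha-g(B)\big).
\]
Then $S(Y,\tau,\alpha)\ge\min\{P_0,P_{|Y|}\}$ for every $f\in\cL$. If $w_j\le\tau$ for all $j\in Y$, then $S(Y,\tau,\alpha)\ge\min\{P_1,P_{|Y|}\}$.
\end{lemma}

\begin{proof}
We may assume $m:=|Y|\ge1$. Call $B\subseteq Y$ feasible if $w(B)\le\tau$. Let $q_l$ be the fraction of $l$-subsets that are feasible, and let $q_{m+1}=0$. Subsets of feasible sets are feasible, so $1=q_0\ge q_1\ge\cdots$.

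Replacing an element of a feasible set by a smaller one keeps it feasible. Hence the number of feasible $l$-sets containing $j$ is non-increasing in $j\in Y$. By Chebyshev's sum inequality, the mean of $g(B)$ over the feasible $l$-sets is at most $lg(Y)/m$. Thus
\[
S(Y,\tau,\alpha)\ge\sum_{l=0}^mq_l\binom ml r^l\Big(\alpha-\frac{lg(Y)}m\Big)=\sum_{l=0}^m(q_l-q_{l+1})P_l .
\]
The right-hand side is a convex combination of $P_0,\dots,P_m$. If all singletons are feasible, then $P_0$ has coefficient zero. Since $P_l-P_{l-1}$ has the sign of $\alpha-lg(Y)/m$, the sequence $(P_l)$ is unimodal. Its minimum over an interval of indices is therefore attained at an endpoint.
\end{proof}

We apply this to the positions below a flipping one-bit.

\begin{lemma}\label{lem:lower}
Let $g$ be given by a profile with $0\le\gamma'\le\gamma$. Let $i\in[n]$, $s=pi$, $Y\subseteq[i-1]$, and $\tau\ge0$. Then, for every $f\in\cL$,
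\begin{align}
S(Y,\tau,g_i)&\ge L(s)-O(1/n),\label{eq:lowa}\\
S(Y,w_i,g_i)+r\sum_{j\in[i-1]\setminus Y}(g_i-g_j)&\ge L(s)-O(1/n).\label{eq:lowb}
\end{align}
\end{lemma}

\begin{proof}
For $0\le z\le s$, let $\ell(z):=\int_{s-z}^s\gamma(v)\,dv$ and $\psi(z):=e^z(g_i-\ell(z))$. From $\gamma'\le\gamma$ we get $\gamma(s-z)\ge g_ie^{-z}$ and $\ell(z)\ge g_i(1-e^{-z})$. Therefore
\[
\psi'(z)=e^z\big(g_i-\ell(z)-\gamma(s-z)\big)\le0,
\]
and so $\psi\ge\psi(s)=L(s)$.

Apply Lemma~\ref{lem:threshold} with $\alpha=g_i$. We have $P_0=\psi(0)$. As $\gamma$ is non-decreasing, $pg(Y)\le\ell(p|Y|)$, so~\eqref{eq:full} gives $P_{|Y|}\ge\psi(p|Y|)-O(1/n)$. This proves~\eqref{eq:lowa}. Inequality~\eqref{eq:lowb} follows because the added terms are non-negative.
\end{proof}

\subsection{Unit Vectors Are the Worst Search Points}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $g$ be given by the profile of Lemma~\ref{lem:profile}.

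(a) Scale $a$ such that $\min_ka_k/g_k=1$, and let $i$ attain this minimum. Then $a\ge g$ everywhere, with equality at $e_i$. Hence $\Delta_{f_i}a(e_i)\le\Delta_{f_i}g(e_i)$. By Lemmas~\ref{lem:unit} and~\ref{lem:profile}, the right-hand side equals $(\lambda+O(1/n))\kappa g_i$.

(b) Let $I$ and $Z$ be the sets of one-bits and zero-bits of $x$. We bound the terms $\Phi(A):=S(Z,w(A),g(A))$ of~\eqref{eq:drift} according to the size of $A$.

\medskip\noindent
\emph{One one-bit flips.} Let $A=\{i\}$ and $s=pi$. An accepted set $B$ that contains some $k>i$ equals $\{k\}$, and it contributes $r(g_i-g_k)\le0$. Together with~\eqref{eq:lowb} for $Y=Z\cap[i-1]$, this gives
\begin{align*}
\Phi(\{i\})&\ge L(s)-r\sum_{j\in I,\,j<i}(g_i-g_j)+r\sum_{k\in Z,\,k>i}(g_i-g_k)-O(1/n)\\
&=L(s)-U(s)-r\sum_{j\in I}(g_i-g_j)-O(1/n).
\end{align*}
The last sum cancels when we add over $i\in I$. Hence
\begin{equation}\label{eq:single}
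\sum_{i\in I}\Phi(\{i\})\ge\lambda g(x)-O(|x|/n).
\end{equation}

\medskip\noindent
\emph{Two one-bits flip.} We first note that for every $j$,
\begin{equation}\label{eq:nonneg}
S(Y,\tau,g_j)\ge-O(1/n)\qquad\text{if $j\notin Y$ and $\tau\le w_j$.}
\end{equation}
Indeed, the sum is empty if $\tau<0$. Otherwise the subsets of $[j-1]$ contribute at least $L(pj)-O(1/n)$ by~\eqref{eq:lowa}. All other sets in the sum are singletons and contribute at least $-U(pj)-O(1/n)$ in total. Now use $U\le L$.

Let $A=\{j,i\}$ with $j<i$. Put $s=pi$, $\tau=w_i+w_j$, $Y=Z\cap[i-1]$, and
\[
N:=\sum_{B\subseteq Y,\;w(B)\le\tau}r^{|B|}=O(1).
\]
By~\eqref{eq:lowa}, the sets $B\subseteq Y$ contribute to $\Phi(A)$ the amount
\begin{equation}\label{eq:pairlow}
S(Y,\tau,g_i)+g_jN\ge L(s)+\gamma(0)N-O(1/n).
\end{equation}

We group the other accepted sets by their smallest element $k$ above $i$. Such a set is $\{k\}\cup B'$, where $B'\subseteq Y_k:=Y\cup(Z\setminus[k])$ and $w(B')\le\tau-w_k\le w_j$. Each such $B'$ is either a subset of $Y$ or a singleton above $k$. So the sum of $r^{|B'|}$ over the group is at most $N+r(n-k)$, and the group contributes at least
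\[
r\,S(Y_k,\tau-w_k,g_j)-r(g_k-g_i)\big(N+r(n-k)\big).
\]
By~\eqref{eq:nonneg}, all groups together contribute at least
\begin{equation}\label{eq:pairhigh}
-NU(s)-\int_s^c\big(\gamma(v)-\gamma(s)\big)(c-v)\,dv-O(1/n).
\end{equation}
The first factor of the integrand increases and the second decreases. By Chebyshev's integral inequality and $c<2$, the integral is at most $U(s)(c-s)/2\le U(s)$. Adding~\eqref{eq:pairlow} and~\eqref{eq:pairhigh} and using~\eqref{eq:facts}, we obtain
\[
\Phi(A)\ge L(s)-U(s)+\big(\gamma(0)-U(s)\big)N-O(1/n)\ge-O(1/n).
\]

\medskip\noindent
\emph{At least three one-bits flip.} Here $g(A)\ge3\gamma(0)$, which is a constant greater than $1$. On the other hand, $pg(Z)\le\Gamma(c)+O(1/n)=1+O(1/n)$. Lemma~\ref{lem:threshold} and~\eqref{eq:full} give $\Phi(A)\ge0$.

\medskip
We insert the three cases into~\eqref{eq:drift}. Since $r|x|=O(1)$, the pairs add an error of $O(|x|/n)$ to~\eqref{eq:single}. As $|x|=O(g(x))$, the claim follows.
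\end{proof}

\section{Lower Bounds for Universal Potentials}

Theorem~\ref{thm:linear}(a) only concerns points next to the optimum, where a non-linear potential might repair the defect cheaply. We now rule this out for rescaled linear potentials, and then prove weaker limits for all potentials. In both cases we construct a slow process in which the given potential falls by at least one per step in expectation.

\subsection{A Drift Lemma for Lower Bounds}

We need a variant of the multiplicative lower bound of~\cite{Wit13} and of Hajek's exponential moment argument~\cite{Haj82}.

\begin{lemma}\label{lem:slow}
Let $K\ge1$, $\eta>0$, and $\beta\ne0$ be constants. Let $(X_t)$ be a process in $[0,Kn]$ with $X_0\ge\eta n$, and let $T$ be the first $t$ with $X_t<\ln n$. Suppose that each step $t<T$ produces a random variable $\xi_t$ with $X_{t+1}\ge X_t-\xi_t\ge0$ such that, conditioned on the past,
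\begin{itemize}
\item[(i)] $\E[\xi_t^2e^{|\xi_t|}]\le KX_t/n$, and
\item[(ii)] $\E[\xi_t]\le\beta X_t/n$ whenever $X_t\le\eta n$.
\end{itemize}
Then $\E[T]\ge(1-o(1))\beta^{-1}n\ln n$ if $\beta>0$, and $\E[T]\ge e^{\Omega(n)}$ if $\beta<0$.
\end{lemma}

\begin{proof}
We may assume $\E[T]<\infty$. By~(i), $\E[e^{|\xi_t|}]\le e+K^2$.

Let $\beta>0$. Put $m=n/\ln n$ and $\psi(X)=\ln\frac{X+1}{X+m}$. Then $0<\psi'(X)\le\min\{1/X,m/X^2\}$ and $-\psi''(X)\le(X+1)^{-2}$. Every $y$ between $X_t$ and $X_t-\xi_t$ satisfies $X_t+1\le(y+1)(1+|\xi_t|)$. Taylor's theorem and $(1+|\xi_t|)^2\le2e^{|\xi_t|}$ therefore give
\[
\psi(X_t)-\psi(X_{t+1})\le\psi'(X_t)\xi_t+\xi_t^2e^{|\xi_t|}/X_t^2 .
\]
The first term has expectation at most $\beta/n$ if $X_t\le\eta n$, and $O(m/n^2)=o(1/n)$ otherwise. The second has expectation at most $K/(n\ln n)$. So $\psi$ falls by at most $(\beta+o(1))/n$ per step in expectation. Since $\psi(X_0)-\psi(X_T)\ge(1-o(1))\ln n$, summing over $t<T$ proves the claim.

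Let $\beta<0$ and $\theta=\min\{1,|\beta|/K\}$. We use $e^{\theta\xi}\le1+\theta\xi+\theta^2\xi^2e^{|\xi|}$. The expected increase of $e^{-\theta X_t}$ in one step is then at most $0$ if $X_t\le\eta n$, and it is $O(e^{-\theta\eta n})$ otherwise. The total increase up to time $T$ is at least $n^{-\theta}-e^{-\theta\eta n}\ge1/(2n)$. Hence $\E[T]=\Omega(e^{\theta\eta n}/n)$.
\end{proof}

\subsection{Rescaling Does Not Help}

\begin{theorem}\label{thm:rescaled}
For constant $c<c^*$, the infimum of the bounds of all rescaled linear universal potentials is
\[
(1+o(1))\,\frac{e^c}{c\,\lambda(c)}\,n\ln n .
\]
For constant $c>c^*$, every rescaled linear universal potential has bound at least $e^{\Omega(n)}$.
\end{theorem}

The idea is to keep almost all one-bits in a short interval, so that a single function $f_j$ is bad for all of them. Whenever they have spread out, we move them back. If the interval is chosen well, this does not increase the potential.

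\begin{proof}
The upper bound follows from Theorem~\ref{thm:linear}(b) and~\eqref{eq:log}. For the lower bounds, let $h=\varphi\circ a$ be a rescaled linear universal potential, and let $g$ be given by the profile of Lemma~\ref{lem:profile}. Fix a small constant $\varepsilon>0$. The constants in the $O$-terms below depend only on $c$.

\medskip\noindent
\emph{Choice of the interval.} Order the positions by non-decreasing ratio $a_i/g_i$, and let $Q^+$ consist of the first $\lfloor\varepsilon n\rfloor$ of them. Some interval of at most $\lceil\varepsilon n\rceil$ consecutive indices meets $Q^+$ in a set $Q$ of size $q\ge\varepsilon^2n/2$. Let $j$ be the smallest index in $Q$. For $k\in[q]$, let $z_k$ be the string whose one-bits are the first $k$ elements of $Q$ in the ratio order.

Call $x$ \emph{clean} if it has no one-bit in $Q^+\setminus Q$. We claim that
\begin{equation}\label{eq:greedy}
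\text{$x$ clean and $g(x)\ge g(z_k)$}\quad\Longrightarrow\quad h(x)\ge h(z_k).
\end{equation}
Let $\rho$ be the ratio of the $k$-th element of $Q$. The one-bits of $z_k$ have ratio at most $\rho$, and all other one-bits of $x$ have ratio at least $\rho$. So $a(x)-a(z_k)\ge\rho\,(g(x)-g(z_k))\ge0$, which proves~\eqref{eq:greedy}.

\medskip\noindent
\emph{The process.} Its states are pairs $(x,k)$, and it starts in $(z_q,q)$. Let $d$ denote the current Hamming distance between $x$ and $z_k$. One step has three parts.
\begin{enumerate}
\item Apply one iteration of the (1+1)~EA on $f_j$ to $x$.
\item Set all bits in $Q^+\setminus Q$ to zero.
\item If $d\ge\varepsilon k$ and $\gamma(c)\le g(x)<g(z_q)$, move to $(z_l,l)$, where $l$ is maximal with $g(z_l)\le g(x)$.
\end{enumerate}
Part~2 does not increase $h$, and by~\eqref{eq:greedy} neither does part~3. We measure progress by
\[
X:=g(x)+\gamma(c)\max\Big\{0,\,1-\frac d{\varepsilon k}\Big\}.
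\]
The second term pays for the rounding in part~3. There we have $1\le l<q$ and thus $g(z_l)>g(x)-\gamma(c)$, so part~3 does not decrease $X$.

Let $\xi_t$ be the decrease of $X$ in parts~1 and~2 of step $t$, and let $T$ be as in Lemma~\ref{lem:slow}. Before time $T$ we have $g(x)=(1-o(1))X$, and in particular $x\ne0$. Additive drift gives
\begin{equation}\label{eq:hT}
h(z_q)\ge\E[T].
\end{equation}

\medskip\noindent
\emph{Its drift.} We have $|\xi_t|\le\gamma(c)(\nu+1)$, and $\xi_t=0$ unless a one-bit flips. So condition~(i) follows from~\eqref{eq:moment}. Put $\eta=\gamma(0)\varepsilon^2/3$, so that $X_0\ge g(z_q)>\eta n$.

Suppose that $\ln n\le X_t\le\eta n$. Then part~3 ensures $d<\varepsilon k$. Hence $k=\Theta(|x|)=\Omega(\ln n)$, and all but $O(\varepsilon|x|)$ one-bits lie in $Q$. There are three contributions to $\E[\xi_t]$.
\begin{itemize}
\item By Lemmas~\ref{lem:unit} and~\ref{lem:profile}, $\Delta_{f_j}g(e_i)=(\lambda+O(\varepsilon))\kappa g_i$ for $i\in Q$. For all other $i$, this drift is $O(1/n)$ in absolute value. Since $|x|\le\varepsilon^2n$, equation~\eqref{eq:sparse} shows that part~1 lowers $g$ by $(\lambda+O(\varepsilon))\kappa g(x)$ in expectation.
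\item Part~2 changes a bit only if it has just flipped together with a one-bit. It thus lowers $g$ by at most $\gamma(c)\,\varepsilon n\,p^2|x|=O(\varepsilon|x|/n)$ in expectation.
\item The second term of $X$ changes by at most $\gamma(c)\nu/(\varepsilon k)$, and only if a one-bit flips. By~\eqref{eq:moment}, this contributes $o(|x|/n)$.
\end{itemize}
So condition~(ii) holds with $\beta=\lambda ce^{-c}+C\varepsilon$, where $C>0$ depends only on $c$.

\medskip\noindent
\emph{Conclusion.} Let $x$ have at least $n/3$ one-bits. After its bits in $Q^+\setminus Q$ are set to zero, its $g$-value is at least $\gamma(0)(1/3-\varepsilon)n\ge\gamma(c)\varepsilon n\ge g(z_q)$. Hence $h(x)\ge h(z_q)$ by~\eqref{eq:greedy}. By~\eqref{eq:hT}, the bound of $h$ is at least $(1-o(1))\E[T]$.

Now apply Lemma~\ref{lem:slow}. For $c>c^*$, choose $\varepsilon$ so small that $\beta<0$. For $c<c^*$, let $\varepsilon$ tend to zero after $n\to\infty$.
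\end{proof}

\subsection{Mixing OneMax and BinVal Slows Down the (1+1) EA}

The \emph{$\vartheta$-mixture} is the (1+1)~EA with uniformly random start that selects by \binval{} with probability $\vartheta$ and by \onemax{} otherwise, independently in each iteration. Its optimization time is the first time at which it reaches the common optimum $0$.

\begin{theorem}\label{thm:mix}
Let $c>0$ be constant. For $\vartheta=\sinh c/(1+\sinh c)$, the expected optimization time of the $\vartheta$-mixture is at least
\[
(1-o(1))\,\frac{1+\sinh c}{1+c}\cdot\frac{e^c}{c}\,n\ln n .
\]
For $c\ge2.7$ and $\vartheta=1/2$, it is at least $e^{\Omega(n)}$. The same lower bounds hold for the bound of every universal potential.
\end{theorem}

The factor $(1+\sinh c)/(1+c)$ exceeds $1$ for every $c>0$. For $c=1$, it exceeds $1.087$.

\begin{proof}
A universal potential has drift at least one in every mixture. So the last statement follows from the others by additive drift.

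Suppose that a profile $\gamma$ and a constant $\mu\ne0$ satisfy
\begin{equation}\label{eq:mix}
\vartheta L(s)+(1-\vartheta)\big((1+c)\gamma(s)-\Gamma(c)\big)\le\mu\gamma(s)\qquad(0\le s\le c).
\end{equation}
Let $X_t$ be the $g$-value of the search point and $\xi_t=X_t-X_{t+1}$. By Lemmas~\ref{lem:unit} and~\ref{lem:sparse}, conditions (i) and~(ii) of Lemma~\ref{lem:slow} hold for every small $\eta$, with $\beta=\mu ce^{-c}+O(\eta)$. Also, $X_0\ge\eta n$ with probability $1-o(1)$. The expected optimization time is therefore at least $(1-o(1))\frac{e^c}{c\mu}n\ln n$ if $\mu>0$, and at least $e^{\Omega(n)}$ if $\mu<0$.

For the first claim, take $\gamma=\cosh$. Then $\Gamma=\sinh$ and $L=1$. With the stated $\vartheta$, inequality~\eqref{eq:mix} is an equality for $\mu=(1+c)/(1+\sinh c)$.

For the second claim, let $H(s)=e^s+1+c$, and take for $\gamma$ the derivative of $\Gamma(s)=H(s)\int_0^sH(v)^{-2}dv$. Then $H\gamma=e^s\Gamma+1$. So $\gamma$ is positive, and for $\vartheta=1/2$ the left-hand side of~\eqref{eq:mix} equals $(1-\Gamma(c))/2$. It remains to show $\Gamma(c)>1$. Integration gives
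\[
\Gamma(c)=\frac{e^c+1+c}{(1+c)^2}\Big(c-\ln\frac{e^c+1+c}{2+c}\Big)-\frac{e^c-1}{(1+c)(2+c)},
\]
which exceeds $1.0007$ at $c=2.7$. As $H\ge2+c$, the derivative of this expression with respect to $c$ is
\[
(e^c+1)\int_0^cH^{-2}+\frac1{H(c)}-2H(c)\int_0^cH^{-3}\ \ge\ \frac{c(e^c-1)}{2+c}\int_0^cH^{-2}\ >\ 0 .
\]
Hence $\Gamma(c)>1$ for all $c\ge2.7$.
\end{proof}

\subsection{Distribution-based Drift}

The constant $1.39e$ of~\cite{MDA} rests on J\"agersk\"upper's theorem that heavier bits are at least as likely to be zero~\cite{Jag08}. The mixtures limit this approach as well.

Call a distribution $\pi$ on $\{0,1\}^n$ \emph{ordered} if moving a one-bit to a free higher position never increases the probability of a string. This implies $\Pr[x_1=0]\le\dots\le\Pr[x_n=0]$, also conditioned on $|x|$.

\begin{corollary}\label{cor:distribution}
Let $g\colon\{0,1\}^n\to[0,\infty)$ vanish exactly at $0$, with smallest and largest positive values $g_{\min}$ and $g_{\max}$. Let $\delta>0$. Suppose that $\E[\Delta_fg(x)]\ge\delta\E[g(x)]$ for all $f\in\cL$ and all ordered distributions of $x$. Then both lower bounds of Theorem~\ref{thm:mix}, the second for $c\ge2.7$, hold for the number $(1+\ln(g_{\max}/g_{\min}))/\delta$.
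\end{corollary}

\begin{proof}
We first check that one iteration on any $f\in\cL$ keeps a distribution $\pi$ ordered. This is a one-step form of J\"agersk\"upper's observation. Let $q(x,y)=q(y,x)$ be the mutation probability. The new distribution is $\pi'(x)=\sum_yq(x,y)b_x(y)$, where
\[
b_x(y):=\pi(y)\mathbf 1\{f(y)\ge f(x)\}+\pi(x)\mathbf 1\{f(y)>f(x)\}.
\]
Fix $i<j$, and let $\bar y$ arise from $y$ by exchanging these two bits. Let $x_i=1$ and $x_j=0$. Then $b_x\ge b_{\bar x}$ everywhere. So each $y$ with $y=\bar y$ contributes a non-negative amount to $\pi'(x)-\pi'(\bar x)$.

Now let $y_i=1$ and $y_j=0$. Since $f(y)-f(x)=f(\bar y)-f(\bar x)$, we have $b_x(y)\ge b_{\bar x}(\bar y)$. Since $p\le1/2$, we have $q_1:=q(x,y)\ge q_2:=q(x,\bar y)$. Thus $y$ and $\bar y$ together contribute
\[
(q_1-q_2)\big(b_x(y)-b_{\bar x}(\bar y)\big)+q_2\big(b_x(y)+b_x(\bar y)-b_{\bar x}(y)-b_{\bar x}(\bar y)\big)\ge0 .
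\]
Hence $\pi'$ is ordered.

In a mixture, the search point therefore has an ordered distribution at all times. The expectation of $g$ shrinks by at least the factor $1-\delta$ per step. So the optimization time $T$ satisfies $\Pr[T>t]\le\min\{1,e^{-\delta t}g_{\max}/g_{\min}\}$. Summing over $t$ gives $\E[T]\le1+(1+\ln(g_{\max}/g_{\min}))/\delta$, and Theorem~\ref{thm:mix} applies.
\end{proof}

\section{General Potentials Beat Rescaled Linear Ones}

Theorem~\ref{thm:rescaled} does not extend to all universal potentials.

\begin{theorem}\label{thm:nonlinear}
For $c=1$, there is a universal potential whose bound is at most $(1+o(1))\,en\ln n/(2-\sinh1)$.
\end{theorem}

Here $2-\sinh1>0.8247$, so the leading constant is below $1.213e$. In contrast, $\lambda(1)<0.81$. This can be checked by hand, since Jensen's inequality on $[0,\frac12]$ and $[\frac12,1]$ gives $F(1,0.81)>1.004$.

We turn J\"agersküpper's averaging idea into a point-wise argument. We first construct a norm that the expected step contracts when there are few one-bits. We then smooth this norm so that random fluctuations do little harm.

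\subsection{A Contracting Norm}

For $f\in\cL$, let $M_f$ be the $n\times n$ matrix with $M_fe_i=\E[e_i']$.

\begin{lemma}\label{lem:norm}
Let $c=1$. There are a norm $V$ on $\mathbb R^n$ and a number $\delta=(2-\sinh1-O(1/n))\kappa$ such that, for all $f\in\cL$ and $y\in\mathbb R^n$,
\begin{gather*}
V(M_fy)\le(1-\delta)V(y),\qquad V(M_fy-y)=O(V(y)/n),\\
y([n])\le V(y)=O\big(\max_m|y([m])|\big).
\end{gather*}
\end{lemma}

\begin{proof}
Fix $f$ and write $M=M_f$. Let $N_i$ be the sum of $r^{|B|}$ over all $B\subseteq[n]$ with $w(B)\le w_i$. Let $R_{ik}$ be the part of this sum with $k\in B$. The only such set containing $i$ is $\{i\}$, and adding it does not change the drift at $e_i$. So~\eqref{eq:drift} gives, for every $u\in\mathbb R^n$,
\begin{equation}\label{eq:matrix}
(M^\top u)_i=(1-\kappa N_i)u_i+\kappa\sum_kR_{ik}u_k .
\end{equation}
We have $1\le N_i=O(1)$ and $0\le R_{ik}=O(1/n)$, and both are non-decreasing in $i$. By the replacement argument of Lemma~\ref{lem:threshold}, $R_{ik}$ is non-increasing in $k$. Let $\mathbf 1_m$ be the indicator vector of $[m]$. Then
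\[
(M\mathbf 1_m)_k=(1-\kappa N_k)\mathbf 1\{k\le m\}+\kappa\sum_{i\le m}R_{ik}
\]
is non-negative and non-increasing in $k$.

Let $g$ be given by the profile $\cosh$, for which $L=1$ and $0\le\gamma'\le\gamma$. A set accepted at $e_i$ either is a singleton of weight $w_i$ or consists of positions of smaller weight. By~\eqref{eq:lowa},
\[
\Delta_fg(e_i)/\kappa\ge1+r\sum_{k\colon w_k=w_i}(g_i-g_k)-O(1/n).
\]
We sum over $i\le m$. The terms with $k\le m$ cancel, and those with $k>m$ are non-positive. Both facts remain true without the condition $w_k=w_i$, so dropping it can only decrease the total. Using $g_i\ge1$ and $\sinh 1>1$, we get
\begin{equation}\label{eq:prefix}
\sum_{i\le m}\Delta_fg(e_i)\ge\kappa\sum_{i\le m}\big(1+g_i-\sinh1-O(1/n)\big)\ge\delta g([m])
\end{equation}
for a number $\delta$ as in the statement. We may assume $\delta\le0.9\kappa$.

Let $\TV(u)=\sum_{i<n}|u_{i+1}-u_i|$. For a large constant $K$, define
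\[
\cC:=\big\{u\colon |u([m])|\le g([m])\text{ for all $m$},\ \|u\|_\infty\le K,\ \TV(u)\le K^2\big\}
\]
and $V(y):=\max_{u\in\cC}\langle u,y\rangle$. This is a norm that does not depend on $f$. The all-ones vector lies in $\cC$, so $V(y)\ge y([n])$. Summation by parts gives $V(y)\le(K+K^2)\max_m|y([m])|$.

Let $u\in\cC$. A non-negative non-increasing vector $y$ is a non-negative combination of the vectors $\mathbf 1_m$, so $|\langle u,y\rangle|\le\langle g,y\rangle$. For $y=M\mathbf 1_m$, this and~\eqref{eq:prefix} yield
\[
|(M^\top u)([m])|\le\langle g,M\mathbf 1_m\rangle\le(1-\delta)g([m]).
\]
For the rows of $R$, it yields $\|Ru\|_\infty\le C$, with a constant $C$ independent of $K$. Monotonicity in $i$ gives $\TV(N)\le C$ and $\TV(Ru)\le C\|u\|_\infty$, after enlarging $C$. By~\eqref{eq:matrix},
\[
\|M^\top u\|_\infty\le(1-\kappa)K+C\kappa,\qquad \TV(M^\top u)\le(1-\kappa)K^2+2CK\kappa .
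\]
For $K\ge20C$, we conclude that $M^\top u\in(1-\delta)\cC$. This proves $V(My)\le(1-\delta)V(y)$.

The same estimates show that $M^\top u-u$ has maximum norm and variation $O(1/n)$. As $g([m])\ge m$, it lies in $O(1/n)\,\cC$. This proves the remaining claim.
\end{proof}

\subsection{Smoothing the Norm}

We smooth $V$ by taking its Moreau envelope. This device is known from the analysis of stochastic approximation~\cite{CMSS20}.

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
Consider the dyadic intervals $B=[n]\cap(k2^l,(k+1)2^l]$ for integers $k\ge0$ and $0\le l\le\log_2n$. Define the Euclidean norm
\[
\|y\|^2:=\frac1{\ln^2n}\sum_By(B)^2 .
\]
Each position lies in $O(\ln n)$ of these intervals, and each set $[m]$ is a disjoint union of $O(\ln n)$ of them. By Lemma~\ref{lem:norm} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:norms}
\|y\|^2=O\big(\|y\|_1^2/\ln n\big),\qquad V(y)=O(\ln^{3/2}n)\,\|y\| .
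\end{equation}
In particular, $CV(y)\le\|y\|^2+O(\ln^3n)$ for every constant $C$. Let
\[
W(x):=\min_{y\in\mathbb R^n}\big(V(y)+\|x-y\|^2\big).
\]
Fix $x\in\{0,1\}^n$, let $y$ attain the minimum, and put $z=x-y$. From $|x|\le V(x)\le V(y)+V(z)$ we get
\begin{equation}\label{eq:W}
|x|-O(\ln^3n)\le W(x)\le V(x)=O(|x|).
\end{equation}

Let $f\in\cL$. To bound $W(x')$, we use the deterministic point
\[
\tilde y:=\E[x']-(1-1/n)z=M_fy+(M_fz-z)+z/n+\big(\E[x']-M_fx\big).
\]
Lemma~\ref{lem:norm}, \eqref{eq:sparse}, and~\eqref{eq:norms} give
\[
V(\tilde y)\le(1-\delta)V(y)+\frac{\|z\|^2}n+O\Big(\frac{\ln^3n}n+\frac{|x|^2}{n^2}\Big).
\]
Since $\|\cdot\|$ is Euclidean,
\[
\E\|x'-\tilde y\|^2=(1-1/n)^2\|z\|^2+\E\|x'-\E[x']\|^2 .
\]
The last term is at most $\E\|x'-x\|^2$, which is $O(|x|/(n\ln n))$ by~\eqref{eq:moment} and~\eqref{eq:norms}. Also, $(1-1/n)^2+1/n\le1-\delta$. Together,
\[
\E[W(x')]\le(1-\delta)W(x)+O\Big(\frac{\ln^3n}n+\frac{|x|}{n\ln n}+\frac{|x|^2}{n^2}\Big).
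\]
With~\eqref{eq:W}, it follows for all $f\in\cL$ that
\begin{equation}\label{eq:Wdrift}
\Delta_fW(x)\ge(1-o(1))\,\delta W(x)\qquad\text{if $\ln^4n\le|x|\le n/\ln n$.}
\end{equation}

Now let an adversary choose $f\in\cL$ before each iteration, knowing the past. Let $g^*$ be the potential of Theorem~\ref{thm:linear}(b). It is $\Theta(|x|)$ and has multiplicative drift $\Omega(1/n)$ against every adversary. We split a run from an arbitrary start into three phases.
\begin{enumerate}
\item The first phase ends when $|x|\le n/\ln^2n$. Multiplicative drift for $g^*$ bounds its expected length by $O(n\ln\ln n)$.
\item The second phase ends when $|x|$ lies outside $[\ln^4n,\,n/\ln n]$. By~\eqref{eq:W} and~\eqref{eq:Wdrift}, its expected length is at most $(1+o(1))\ln n/\delta$. As $g^*$ is a non-negative supermartingale, this phase ends above the interval with probability $O(1/\ln n)$.
\item The third phase ends at the optimum. Using $g^*$ again, its expected length is $O(n\ln\ln n)$ if it starts below the interval, and $O(n\ln n)$ otherwise.
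\end{enumerate}
The total expected time is thus at most $(1+o(1))\ln n/\delta$.

Let $h(x)$ be the supremum, over all adversaries, of the expected optimization time from $x$. For $x\ne0$, an adversary may first play any given $f$ and then continue almost optimally. Hence $h(x)\ge1+\E[h(x')]$ for all $f\in\cL$, and $h$ is a universal potential. Since $1/\delta=(1+o(1))\,en/(2-\sinh1)$, its bound is as claimed.
\end{proof}

\section{Discussion and Outlook}

We determined the best leading constant and the threshold mutation rate for rescaled linear universal potentials. Below the threshold, the multiplicative drift theorem of~\cite{MDA} is asymptotically optimal within this class. We also showed that no universal potential proves the true leading constant for any constant $c$. In this sense, Witt's potentials have to depend on the objective function.

For arbitrary universal potentials, we did not find the exact values. The best constant for $c=1$ lies between $1.087e$ and $1.213e$. Bounds of order $n\log n$ exist for $c<c^*$ and do not exist for $c\ge2.7$, and the range in between is open. Closing these gaps amounts to finding the slowest way of changing the weights while keeping their order. It would be interesting to know whether a mixture of \onemax{} and \binval{} already achieves it.

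\end{document}
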